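# The Critical Penalty and the Final Tree in Tree-Structured Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

From a study of one split, Kim (1996) argued that the 1-SE rule of CART selects trees that are too small, and proposed the standard error of paired loss differences instead. This paper analyses the whole procedure of growing, pruning and selecting a tree. We assume a fixed number $d$ of independent uniform regressors, normal errors, a continuously differentiable regression function with nonvanishing partial derivatives, and a minimum leaf size between $(\log n)^4$ and order $n^{1/(d+2)}$. The cost-complexity penalty is shown to have the sharp critical value $2\sigma^2\log\log n/n$ in every dimension. Consequently the paired rule attains the order of risk of the best pruned subtree, both with a test set and with cross-validation followed by refitting. The 1-SE rule does so if and only if $d\ge2$. For linear models and the test set method, the size and risk of the final tree are found exactly to first order, away from the sample sizes at which its depth changes.

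**Key Words:** CART; Cost-complexity pruning; Cross-validation; End cut; Final tree; Iterated logarithm.

## 1. INTRODUCTION

A regression tree predicts by averaging the responses in the cells of a recursively constructed partition. The method goes back to Morgan and Sonquist (1963), and its standard form is the CART algorithm of Breiman, Friedman, Olshen, and Stone (1984). CART grows a large tree greedily, prunes it with a penalty $\alpha$ per leaf, and estimates the risks of the pruned trees by a test set or by cross-validation. Its 1-SE rule returns the smallest tree whose estimated risk is within one standard error of the minimum.

Kim (1996) pointed out that this standard error belongs to a single risk, although the decision concerns a difference of risks. He derived the limits of both standardized statistics for one split in a simple linear model and concluded that CART's final trees tend to be too small. To decide whether they are, one must know the right size of a greedy tree and the behaviour of the whole pruning sequence.

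Later theory does not have the required precision. Gey and Nedelec (2005) and Klusowski and Tian (2024) bound the risk of trees grown and pruned on the same data, with penalties of order at least $\log n/n$. Chi, Vossler, Fan, and Lv (2022) and Mazumder and Wang (2023) obtain polynomial rates at suitable depths. The latter rate is $n^{-2/3}$, up to powers of $\log n$, in the simple linear model with bounded errors. Xu, Cai, and Tan (2026) study pointwise rates under stopping rules. Tan, Agarwal, and Yu (2022) give lower bounds when the leaf means come from independent data. Chen and Yang (2021) examine the 1-SE rule outside the tree setting. We know of no published rate for greedy CART with a cross-validated penalty and the usual refit.

In this paper we locate the penalty below which pruning fails and deduce what each selection rule does. The critical value has the form of the criterion of Hannan and Quinn (1979). For a single split of pure noise, the quantity $2\log\log n$ is due to Darling and Erdős (1956). It underlies the end-cut preference studied by Breiman et al. (1984), Cattaneo, Klusowski, and Yu (2026), and Xu et al. (2026). Zou, Wang, and Li (2020) use the same effect in validating change points. Our main task is to show that the constant 2 survives recursion, although every node has been selected with the same errors that determine its split.

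Section 2 gives notation and assumptions. Section 3 states and discusses the results, and Section 4 concludes. Appendix 1 bounds the noise fitted by any pruned subtree, and Appendix 2 derives the theorems from that bound.

## 2. NOTATION

The learning set consists of $n$ independent cases from
$$Y=f(X)+\epsilon. \tag{2.1}$$
We use the following assumptions.

**(C1)** $X$ is uniform on $[0,1]^d$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. The quantities $d$, $f$ and $\sigma>0$ are fixed.

**(C2)** The minimum leaf size $q$ satisfies $(\log n)^4\le q=O(n^{1/(d+2)})$.

**(C3)** $f$ is continuously differentiable on $[0,1]^d$, and none of its partial derivatives has a zero.

A split is *admissible* if it leaves at least $q$ cases in each child. Its *gain* is the decrease in the residual sum of squares (RSS). Each node receives an admissible coordinate split of largest gain, as long as one exists. The cut may lie anywhere between the two neighbouring data values.

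For a pruned subtree $T$, let $|T|$ be its number of leaves and $\hat f_T$ its predictor. Let $f_T$ be the function obtained by averaging $f$ over each leaf. The excess prediction risk and the approximation error are
$$\mathcal E(T)=\int(\hat f_T-f)^2,\qquad B(T)=\int(f_T-f)^2 .$$
Let $T(\alpha)$ be the smallest minimizer of $\mathrm{RSS}(T)/n+\alpha|T|$. These trees are nested. Put
$$\alpha_n=\frac{2\sigma^2\log\log n}{n},\qquad r_n=\alpha_n^{2/(d+2)},\qquad K_n=\alpha_n^{-d/(d+2)}. \tag{2.2}$$

The candidate penalties are one value from each interval on which $T(\alpha)$ is constant, such as CART's geometric midpoints. They are assessed by squared error losses $L_i(\alpha)$, $i\le N_1$, obtained in one of two ways.

* In the *test set method*, these are the losses of $T(\alpha)$ on $N_1$ new cases, with $N_1/n$ bounded away from $0$ and $\infty$.
* In *cross-validation*, $N_1=n$ and the cases are randomly divided into a fixed number $v\ge2$ of folds, as equal as possible. Case $i$ is predicted by the tree grown without its fold and pruned at $\alpha$.

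Let $R(\alpha)$ be the average loss and let $\hat\alpha_0$ be a candidate minimizing it. The *0-SE rule* takes $\hat\alpha=\hat\alpha_0$. The other rules take the largest candidate satisfying
$$R(\alpha)-R(\hat\alpha_0)\le
\begin{cases}\widehat{\rm sd}\{L_i(\hat\alpha_0)\}/\sqrt{N_1}&\text{(1-SE rule)},\\[2pt]
z\,\widehat{\rm sd}\{L_i(\alpha)-L_i(\hat\alpha_0)\}/\sqrt{N_1}&\text{(paired rule)}.\end{cases}$$
Here $z>0$ is fixed. The paired rule is Kim's proposal. In every case the final tree is $\hat T=T(\hat\alpha)$, computed from the whole learning set.

We write $a\sim b$ if $a/b\to1$ in probability. We write $a\asymp b$ if $a/b$ lies between two positive constants with probability tending to one.

## 3. MAIN RESULT AND DISCUSSION

**Theorem 3.1** Assume (C1) and (C2), and fix $0<\delta<1$.

(a) If $f$ is constant then, with probability tending to one, $T(\alpha)$ is the root for every $\alpha\ge(1+\delta)\alpha_n$ and for no $\alpha\le(1-\delta)\alpha_n$.

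If instead (C3) holds, then the following are true.

(b) Uniformly in $(1+\delta)\alpha_n\le\alpha\le1/\log n$,
$$|T(\alpha)|\asymp\alpha^{-d/(d+2)},\qquad \mathcal E(T(\alpha))\sim B(T(\alpha))\asymp\alpha^{2/(d+2)} .$$

(c) $\inf_{\alpha\le(1-\delta)\alpha_n}\mathcal E(T(\alpha))/r_n\to\infty$ in probability.

(d) $\min_T\mathcal E(T)\asymp r_n$, the minimum being over all pruned subtrees.

**Proof.** See Appendix 2.

Above $\alpha_n$, the estimation error is negligible beside the approximation error. Just below $\alpha_n$, the risk is larger by an unbounded factor. The reason is that a split whose population gain is less than $2\sigma^2\log\log n$ loses to a long succession of end cuts. No pruning can retain that split without also retaining the end cuts.

**Theorem 3.2** Assume (C1)–(C3), and use either the test set method or cross-validation.

(a) For the 0-SE and paired rules with any $d$, and for the 1-SE rule with $d\ge2$,
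$$\mathcal E(\hat T)\asymp r_n,\qquad |\hat T|\asymp K_n .$$
With a test set, moreover, $\mathcal E(\hat T)\sim\min_\alpha\mathcal E(T(\alpha))$.

(b) For the 1-SE rule with $d=1$,
$$\mathcal E(\hat T)\asymp n^{-1/2},\qquad|\hat T|\asymp n^{1/4}.$$
With a test set, moreover, $\mathcal E(\hat T)\sim\sigma^2\sqrt{2/N_1}$.

**Proof.** See Appendix 2.

The sharp constant in Theorem 3.1 is what makes cross-validation tractable. By part (c), cross-validation cannot select a penalty appreciably below the critical value of the fold trees. That value is asymptotically $v\alpha_n/(v-1)$, so the refitted tree falls under part (b).

Table 3.1 summarizes the comparison. For $d=2$, the tolerance of the 1-SE rule and the best attainable risk have the same power of $n$, and the iterated logarithm decides the matter.

**Table 3.1.** Orders for the final tree, with $L=\log\log n$

| | Leaves, paired | Leaves, 1-SE | Risk, paired | Risk, 1-SE |
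|---|---|---|---|---|
| $d=1$ | $(n/L)^{1/3}$ | $n^{1/4}$ | $(L/n)^{2/3}$ | $n^{-1/2}$ |
| $d\ge2$ | $(n/L)^{d/(d+2)}$ | $(n/L)^{d/(d+2)}$ | $(L/n)^{2/(d+2)}$ | $(L/n)^{2/(d+2)}$ |

For linear models we can give the constants. Let $f(x)=\beta_0+\sum_j\beta_jx_j$ with $\beta_1,\dots,\beta_d\ne0$. Arrange the numbers $|\beta_j|2^{-i}$, $1\le j\le d$, $i\ge0$, as $s_1\ge s_2\ge\cdots$, counting multiplicities. Define
$$g_k=2^{-k}s_{k+1}^2/16,\qquad b_k=\sum_{i>k}s_i^2/16,\qquad k_n=\min\{k\ge0:g_k\le\alpha_n\}.$$

**Theorem 3.3** Assume (C1), (C2) and this linear model. Let $n\to\infty$ along a sequence on which $\inf_k|\log(g_k/\alpha_n)|$ is bounded away from zero. Then
$$\min_T\mathcal E(T)\sim b_{k_n},$$
the minimum being over all pruned subtrees. With a test set, every rule in Theorem 3.2(a) gives
$$\mathcal E(\hat T)\sim b_{k_n},\qquad|\hat T|\sim2^{k_n}.$$

**Proof.** See Appendix 2.

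**Example 3.1** Take Kim's example $Y=\beta X+\epsilon$, with $X$ uniform on $[-a,a]$ and $\beta\neq0$. Under the conditions of Theorem 3.3, the paired rule selects asymptotically $M$ leaves, where $M$ is the least power of two with
$$M^3\ge\frac{a^2\beta^2n}{8\sigma^2\log\log n}.$$
Its excess risk is asymptotically $a^2\beta^2/(3M^2)$. The 1-SE rule keeps a vanishing fraction of these leaves. Its excess risk, $\sigma^2\sqrt{2/N_1}$ to first order, does not depend on $\beta$.

## 4. CONCLUDING REMARKS

Under our assumptions, Kim's objection is correct for the model he examined. With one regressor, the 1-SE rule loses a power of $n$, and the paired standard error removes the loss. With two or more relevant regressors, the best greedy tree already has an excess risk larger than the tolerance of the 1-SE rule, and the two rules are of the same order.

The conclusions are asymptotic, and $\log\log n$ grows very slowly. We have not treated a constant minimum leaf size, irrelevant regressors or non-normal errors. For cross-validation we have determined the orders of size and risk, but not their constants.

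## APPENDIX 1

Take $\sigma=1$ and $n$ large, and put $\ell=\log n$ and $\lambda=2\log\ell$. Constants $c,C>0$ may change from line to line and depend only on quantities held fixed. We use the inequalities of Bernstein and Harris, Gaussian concentration, and the Dudley and Haussler entropy bounds, as given in Boucheron, Lugosi, and Massart (2013).

For a box $D$, let $|D|$ be its volume and $\nu(D)=n|D|$. Let $N(D)$ be its number of cases, $\Sigma(D)$ the sum of their errors, and $f_D$ the average of $f$ over $D$. Suppose that $f$ is $\Lambda$-Lipschitz. With probability $1-O(n^{-2})$, all boxes satisfy
$$|N(D)-\nu(D)|+|\Sigma(D)|\le C\sqrt{(\nu(D)+\ell)\ell}, \tag{A.1}$$
$$\Big|\sum_{X_i\in D}(f(X_i)-f_D)\Big|\le C\Lambda\,{\rm diam}(D)\sqrt{\nu(D)\ell}\quad\text{if }\nu(D)\ge\ell. \tag{A.2}$$
For the design terms, apply Bernstein's inequality to boxes on a grid of mesh $n^{-2}$ and bracket. For the errors, condition on the design and note that boxes pick out at most $(n+1)^{2d}$ sets of cases.

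**Lemma A.1** Let $2<p\le3$. Suppose that $v_1,\dots,v_M$ satisfy $M^{-1}\sum v_i^2\ge1/2$ and $M^{-1}\sum|v_i|^p\le C_0$. Start a walk $H$ at $y\ge0$ and use these numbers, in uniformly random order, as its steps. If $y'=y+\sum v_i\ge0$, then
$$P(H_i\ge0\text{ for all }i)\le C(p,C_0)\,(1+y)(y'+\sqrt M)/M .$$

**Proof.** We use a supermartingale, a standard device for such problems; see, for example, Denisov and Wachtel (2019). Put $\mu=(y'+\sqrt M)/M$. We may assume that $\mu(1+y)$ is smaller than any given constant.

For a small constant $\tau$, let $a=\tau/\mu$. Stop the walk at the first time $\zeta$ at which it leaves $[0,a]$ or has made $\lfloor\tau/\mu^2\rfloor\le\tau M$ steps. Before $\zeta$, the next step $\xi$ has conditional mean $(y'-H_i)/(M-i)$, of modulus at most $2\mu$. Conditionally, $E|\xi|^p\le2C_0$, and Hölder's inequality applied to the steps already used gives $E\xi^2\ge1/4$.

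Let $\kappa=(p-2)/2$. Define $\varphi(t)=0$ for $t\le0$, and
$$\varphi'(t)=(1+t)^{-\kappa}+(1-t/(4a))^+\quad\text{for }t>0.$$
Take a large constant $b\le a$ and put $t=H_i+b$. Use Taylor's formula on $|\xi|\le t/2$ and the Lipschitz bound on its complement. This gives
$$E\varphi(t+\xi)-\varphi(t)\le4\mu-c\,t^{-1-\kappa}-c/a+Ct^{-1-2\kappa}\le-\mu$$
for $b$ large and $\tau$ small. Hence $E\{\varphi(H_\zeta+b)+\mu\zeta\}\le2(y+b)$. If the walk stays nonnegative, the quantity in braces is at least $a/2$. Markov's inequality finishes the proof. ∎

The noise fitted by a subtree $S$ is
$$V(S)=\sum_{\text{leaves }D}\Sigma(D)^2/N(D).$$
For an internal node $A$, let $m_A=N(A)$ and let $k_A$ be the smaller of its children's counts. Let $a_A$ be the smaller of their widths in the split direction. For $w>0$, define
$$\chi_A(w)=\begin{cases}\log\log(em_A/k_A)+\frac75\log(1+a_A/w),&k_A\ge2q,\\[2pt]
\max\{\log\ell,\ \frac75\log(1+a_A/w)\},&k_A<2q.\end{cases}$$
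Let $I(S)$ be the number of internal nodes with $\Lambda\,{\rm diam}(A)>\ell^{-1/2}$.

**Proposition A.2** Assume (C1) and (C2), and let $f$ be $\Lambda$-Lipschitz. Fix $\delta>0$. Let $0<w\le1$, $\Lambda w\le1/\ell$ and $x>0$. With probability at least $1-Ce^{-x}-Cn^{-2}$, every pruned subtree satisfies
$$V(S)\le(2+\delta)\sum_A\chi_A(w)+C\{|S|+\ell I(S)+n\Lambda^2w^2+x\},$$
where the sum is over its internal nodes.

**Proof.** We take a union bound over trees. The point is that a specified cut is locally optimal with probability only about $1/k_A$, and that these probabilities can be multiplied. Fix $p\in(2,2.2]$ and put $M_0=\ell^{p/2}$.

*Step 1: plans and outward sums.* A *plan* specifies a tree shape and, at each internal node, a direction and an admissible number of cases to go left. Let $K$ be its number of splits. Given the design, the plan determines boxes if each cut $z_A$ is placed at the last value going left.

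This placement does not affect $V$. It changes side lengths by a factor $1+o(1)$, because (A.1) applies to the old box, the new box and their intersection, which contain the same cases. Call a node *large* if, with this placement, $\Lambda\,{\rm diam}(A)>2\ell^{-1/2}$.

Let $\mu_A$ be the midpoint of the child means $\bar Y_L$ and $\bar Y_R$. Moving cases from right to left, with the fitted values held fixed, changes the RSS by $2(\bar Y_R-\bar Y_L)\sum(Y_i-\mu_A)$. Thus a CART split with $\bar Y_R>\bar Y_L$ has the following property:

> The partial sums of $Y_i-\mu_A$ going right from the cut, and those of $\mu_A-Y_i$ going left, are nonnegative for the first $k_A-q$ terms.

We call these the *outward sums*. All signs are reversed if $\bar Y_R<\bar Y_L$.

Fix a shifted grid of mesh $w$. Let $f_0$ be constant on each grid cell, equal to a value of $f$ there. Then (A.2) holds for $f_0$, with ${\rm diam}(D)+w$ in place of ${\rm diam}(D)$, except with probability $O(n^{-2})$. Call a design *good* if it satisfies this bound and the count bound in (A.1). Until Step 6, fix a plan and work under the model $P_0$ with regression function $f_0$.

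*Step 2: runs.* Let $\omega_A$ be $n$ times the volume of the cross-section of $A$ orthogonal to its split direction. Let $\Delta_A$ be the distance from $z_A$ to the nearest parallel grid plane. Let $u_A$ be the largest integer power of two not exceeding
$$\min\{\Delta_A/2,\ a_A/8,\ (k_A-q)/(2\omega_A)\},$$
or zero if this minimum is zero. Call $A$ *treated* if it is not large and $\omega_Au_A\ge M_0$.

The *scales* of a treated node are $u=u_A,u_A/2,\dots$, as long as $\omega_Au\ge M_0$. The *shell* of scale $u$ is the range $(u/2,u]$ of distances from $z_A$. For the smallest scale it is $(0,u]$. Write $A^+(u)$ and $A^-(u)$ for the parts of the right and left children within distance $u$ of the cut.

The *zone* of an internal node $A'$ is the interval $z_{A'}\pm a_{A'}/4$. A shell of $A$ is *blocked* if, on either side of $z_A$, it meets the zone of a descendant split in the same direction. Each maximal string of unblocked shells determines two boxes in $A$, one on each side. We call them *runs*. Runs of the same direction are disjoint.

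For a good design the innermost shell is unblocked, since $q\gg M_0$. Also, all runs lie within the range of the nonnegative outward sums.

Let $b_A$ be the number of blocked shells. We claim that
$$\sum_Ab_A\le CK. \tag{A.3}$$
For a descendant $A'$ of the same direction, put $D=|z_{A'}-z_A|\ge a_{A'}$. Every shell it blocks lies in $[D/3,3D]\cap(0,u_A]$. Add these sets in top-down order, and measure their union by $dt/t$.

Nothing is added unless $D\le3u_A\le3a_A/8$, and then at most $Ca_{A'}/D$ is added. This is clear if $a_{A'}\ge D/2$. Otherwise the nearer end of $A'$ is at distance $D\pm a_{A'}\in(0,a_A)$ from $z_A$. It is therefore the cut of an earlier descendant, whose set has already been added.

Now fix $A'$, and consider two ancestors $A_1\supset A_2$ to which it contributes, at distances $D_1$ and $D_2$. Then
$$8D_2/3\le a_{A_2}\le D_1+D_2,$$
so $D_2\le3D_1/5$. The contributions of $A'$ thus have a bounded sum, which proves (A.3). In particular there are $O(K)$ runs.

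*Step 3: permutations.* Within each run of direction $j$, permute the $j$th coordinates of its cases. No parallel cut or grid plane crosses a run, and no case defining a parallel cut belongs to it. So the permutations preserve all node boxes, all node and run memberships, and all values $f_0(X_i)$.

They also preserve membership in $A^\pm(u)$ when $u$ is an endpoint of a run of $A$. Indeed, a descendant's zone cannot straddle such an endpoint, and an ancestor's runs avoid the zone of $A$.

The permutations therefore divide designs into finite classes. Given the class and the errors, the orders in the different runs are independent and uniform, since each permutation preserves Lebesgue measure. Call a class good if it contains a good design. Let $\mathcal M$ be the event that

* the class is good;
* in each run, the numbers $Y_i-\mu_A$ satisfy the moment conditions of Lemma A.1; and
* $|\mu_A-f_0|\le1$ on each treated node.

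This event is invariant under the permutations.

Let $u^*$ be the outermost run endpoint of $A$. At each positive run endpoint $u$, put
$$\eta_A^\pm(u)=\sqrt{\omega_Au}\,\{\bar\epsilon(A^\pm(u))-\bar\epsilon(A^\mp(u^*))\},$$
where bars denote sample means. Nonnegative outward sums force $\mu_A$ to lie between $\bar Y(A^-(u^*))$ and $\bar Y(A^+(u^*))$. The population averages of $f_0$ over all the boxes $A^\pm(u)$ coincide. Since $A$ is not large, the sample averages differ from them by $O((\omega_Au)^{-1/2})$. Hence the outward sum at $u$ is at most
$$C\sqrt{\omega_Au}\,(1+|\eta_A^\pm(u)|).$$

Apply Lemma A.1 to a run with endpoints $0<u_1<u_2$. The outward sums stay nonnegative in it with probability at most
$$C(1+|\eta_A^\pm(u_1)|)(1+|\eta_A^\pm(u_2)|)\sqrt{u_1/u_2}.$$
For an innermost run the bound is $C(1+|\epsilon_A|)(1+|\eta_A^\pm(u_2)|)/\sqrt{\omega_Au_2}$, where $\epsilon_A$ is the error of the case at the cut. Over both sides of $A$, the deterministic factors telescope to $2^{b_A}/(\omega_Au_A)$.

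Let $Q$ be the sum of squares of all these $\eta$'s and $\epsilon_A$'s. Put $\phi_A=1/(\omega_Au_A)$ for treated nodes and $\phi_A=1$ otherwise. Let $\mathcal O$ be the event that all outward sums are nonnegative. By (A.3), for each fixed $\tau>0$ we have on $\mathcal M$
$$P_0(\mathcal O\mid\text{class},\epsilon)\le C^Ke^{\tau Q}\prod_A\phi_A. \tag{A.4}$$

*Step 4: the form $Q$.* The quadratic form $Q$ depends only on the class and has rank $O(K)$. We show that $Q\le C\|\epsilon\|^2$, using a good design in the class. Each case is at a cut at most $d$ times, so only the $\eta$'s need attention.

Fix a direction. Divide the *window* $A^-(u)\cup A^+(u)$ into four slabs of equal width. Let $P_{A,u}$ project $\mathbb R^n$ onto the vectors that are supported on the window, constant on each slab, and of sum zero. Telescoping the means gives
$$|\eta_A^\pm(u)|\le C\sum_{u'\ge u}\sqrt{u/u'}\,\|P_{A,u'}\epsilon\|,$$
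and therefore $\sum\eta^2\le C\sum_{A,u}\|P_{A,u}\epsilon\|^2$.

For nested nodes $A\supsetneq A'$ we have $|z_A-z_{A'}|\ge8u_{A'}$. Thus windows of equal scale are disjoint, and $P_u=\sum_AP_{A,u}$ is a projection. Also, if the windows of $(A,u)$ and $(A',u')$ meet and $u'<u$, then $A'\subseteq A$.

Take $y$ in the range of $P_u$. Its projection by $P_{A',u'}$ vanishes if $y$ is constant on that smaller window. So only the entries of $y$ within distance $2u'$ of the five planes bounding the slabs can contribute. By the count bound, these entries carry a fraction at most $Cu'/u$ of $\|y\|^2$.

Hence $\|P_{u'}P_u\|\le C\sqrt{u'/u}$. The block matrix $(P_uP_{u'})$ has bounded row sums of norms, so $\|\sum_uP_u\|\le C$. This proves the claim.

*Step 5: summation.* Given the class, $V$ is the squared norm of a projection of rank $K+1$. For $\kappa<1/2$ and small $\tau$, Step 4 gives $E_0(e^{\kappa V+\tau Q}\mid\text{class})\le C^{K+1}$ on good classes.

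Put $R_A=1+a_A/\Delta_A$. Then $\omega_Au_A\ge c\min\{k_A-q,\ k_A/R_A\}$. Also $M_0^{7/5}\le q^{2/5}$. Considering treated and untreated nodes separately, we find for every node that is not large
$$\phi_A\le C\Big[\frac{R_A^{7/5}}{k_A}+1_{\{k_A<2q\}}\Big(\frac1{k_A-q+1}+1_{\{k_A-q\le CM_0\}}\Big)\Big].$$
For an untreated node with $k_A/R_A\le CM_0$, we used here that $1\le(CR_AM_0/k_A)^{7/5}\le CR_A^{7/5}/k_A$.

Give a large node the weight $\psi_A=1/n$, and any other node the weight $\psi_A=\exp\{-\frac p2\chi_A(\Delta_A)\}$. Then $\phi_A\psi_A\le C\pi(k_A)$, where
$$\pi(k)=\frac1n+\begin{cases}\{k\log^{p/2}(em_A/k)\}^{-1},&k\ge2q,\\
k^{-1}+M_0^{-1}\{(k-q+1)^{-1}+1_{\{k-q\le CM_0\}}\},&q\le k<2q.\end{cases}$$
We have $\sum_k\pi(k)\le C$, uniformly in $m_A$. There are at most $(8d)^K$ choices of shape, directions and smaller sides. Consequently, for a large constant $C_1$,
$$\Psi=\sum_{\rm plans}1_{\mathcal O\cap\mathcal M}\,e^{\kappa V-C_1K}\prod_A\psi_A\qquad\text{satisfies}\qquad E_0\Psi\le C .$$

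*Step 6: return to $f$.* Regard $\Psi$ as a function of the data, with residuals $Y_i-f_0(X_i)$. The likelihood ratio of the true model to $P_0$ has second moment at most $\exp(dn\Lambda^2w^2)$. By the Cauchy–Schwarz inequality,
$$\log\Psi\le dn\Lambda^2w^2+2x$$
with true probability at least $1-Ce^{-x}$.

Except with probability $O(n^{-2})$, Gaussian concentration shows that the errors in every box have $p$-norm at most $CN^{1/p}+C\sqrt\ell$ and Euclidean norm at least $\sqrt N-C\sqrt\ell$. Runs have $N\ge M_0/2$, and $f-\mu_A=o(1)$ on treated nodes. So $\mathcal M$ holds for all plans whenever these bounds and (A.1) hold and the design is good. Every pruned CART subtree satisfies $\mathcal O$. Finally, replacing the residuals by the true errors changes $\sqrt V$ by at most $\sqrt{dn}\,\Lambda w$.

Choosing $p$ near 2 and $\kappa$ near $1/2$ now proves the proposition with $\chi_A(\Delta_A)$ in place of $\chi_A(w)$.

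To remove $\Delta_A$, choose the grid shift uniformly. By Fubini's theorem and Markov's inequality, the result holds for more than half of the shifts, with at most twice the failure probability. We have
$$\chi_A(\Delta_A)\le\chi_A(w)+\tfrac75\log(w/\Delta_A),$$
and the last logarithm has average $1+\log2$ over shifts. For each $S$, at least half of the shifts therefore give $\sum_A\log(w/\Delta_A)\le4|S|$. A shift with both properties finishes the proof. ∎

## APPENDIX 2

Assume (C3), except in the proof of Theorem 3.1(a). After reflections, $0<c_1\le\partial_jf\le c_2$. We work on (A.1) and (A.2). All assertions below hold with probability tending to one.

Suppose that $A$ is split into a left child $D$ and a right child $D'$. Define
$$\hat Z=\sqrt{\frac{N(D)N(D')}{N(A)}}\{\bar Y(D')-\bar Y(D)\},\qquad Z=\sqrt{\frac{\nu(D)\nu(D')}{\nu(A)}}(f_{D'}-f_D).$$
Define $W$ like $\hat Z$, with errors in place of responses. The split has gain $\hat Z^2$, decreases $nB$ by $Z^2$, and increases $V$ by $W^2$. For admissible splits,
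$$\hat Z=Z+W+O({\rm diam}(A)\sqrt\ell),\qquad|W|\le C\sqrt\ell. \tag{B.1}$$
The variance of $f$ on any box is of order ${\rm diam}(D)^2$. Hence (A.1), (A.2) and $\ell/q\to0$ give
$$n\mathcal E(T)=(1+o(1))\{nB(T)+V(T)\}. \tag{B.2}$$
This holds uniformly, and leaf by leaf.

Let $g(A)$ be the maximum of $Z^2$ over all cuts of $A$. A cut at fraction $t$ of a side of length $h_j$ has $Z=\frac12\beta h_j\sqrt{\nu(A)t(1-t)}$, where $\beta$ is a weighted average of $\partial_jf$ over $A$. Thus, for $A\subseteq G$ and ${\rm diam}(G)\to0$,
$$Z^2\le(1+o(1))\,4t(1-t)\,g(G)\,|A|/|G|. \tag{B.3}$$

Call a split *sound* if $Z^2\ge g/2$ and both $Z$ and $\hat Z$ are within $g^{1/3}$ of $\sqrt g$, where $g=g(A)$. Call a node *regular* if all splits above it are sound.

A sound split has $t(1-t)h_j^2\ge\rho\max_ih_i^2$, with $\rho=c_1^2/(8c_2^2)$. By induction, the sides of a regular node have ratios at least $\rho$. Its value $g$ is of order $n\,{\rm diam}^{d+2}$, as is its contribution to $nB$. Put
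$$h(\gamma)=(\gamma/n)^{1/(d+2)},\qquad K(\gamma)=h(\gamma)^{-d}.$$
There are $O(K(\gamma))$ regular nodes with $g\ge\gamma$. By (B.1), every regular node with $g>\ell^2$ is split soundly.

The *levels* are the numbers $\gamma=2^i\lambda$, $i\in\mathbb Z$, between $c\lambda$ and $4\ell^2$, for a sufficiently small $c$. A node has level $\gamma$ if $\gamma<g\le2\gamma$.

Suppose that $S$ consists of sound splits of regular nodes with $g\ge c\gamma$, together with $U$ *extra* splits inside regular nodes with $g\le8\ell^2$. For each fixed $\tau>0$, simultaneously over levels and such subtrees,
$$V(S)\le(1+\tau)\sum_{\rm extra}\lambda_A+C\{K(\gamma)+U\}\log\gamma. \tag{B.4}$$
Here one may always take $\lambda_A=\lambda$. If $k_A\ge2q$ and ${\rm diam}(A)\le Ch(\gamma)$, one may instead take $\lambda_A=2\log\log(em_A/k_A)$.

To see this, use Proposition A.2 with $w=h(\gamma)/\gamma$ and $x=K(\gamma)$. The sound splits contribute $O(K(\gamma)\log\gamma)$, while $I(S)=O(\ell^{d/2})$ and $nw^2\le K(\gamma)$. The second choice of $\lambda_A$ is immediate. For the first, an extra split has ${\rm diam}(A)/w\le C\ell^{2/3}\gamma$, and $\frac75\cdot\frac23<1$. If also $a_A>w$, then $m_A/k_A\le\ell^C$. In all cases, therefore, $\chi_A(w)\le\log\ell+C\log\gamma$.

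Call a regular node $G$ *rough* if some box $D\subseteq G$ with $|D|\ge|G|/g(G)$ has $|\Sigma(D)|>g(G)^{1/4}\sqrt{N(D)}$. Call a split inside $G$ *wide* if both children have volume at least $|G|/g(G)$, and *thin* otherwise. For $G$ of any level,
$$Z^2\le5\ \text{ for thin splits};\qquad|W|\le2g(G)^{1/4}\ \text{ for wide splits, unless $G$ is rough}. \tag{B.5}$$

**Lemma B.1** At each level $\gamma$, at most $K(\gamma)/\gamma$ regular nodes are rough. For fixed $\delta>0$, at most $CK(\gamma)\log\gamma/\gamma$ regular nodes of that level have $g>(1+\delta)\lambda$ and an unsound split.

**Proof.** Choose $O(K(\gamma))$ cubes of side $Ch(\gamma)$ so that each regular node of level $\gamma$ lies in one of them. Each cube contains $O(1)$ such nodes.

Condition on the design. In one cube, consider the maximum of $|\Sigma(D)|/\sqrt{N(D)}$ over boxes containing at least a fraction $c/\gamma$ of its cases. Boxes have VC dimension $2d$, so the entropy bounds show that this maximum has mean $O(\sqrt{\log\gamma})$. It exceeds $\gamma^{1/4}$ with probability at most $e^{-\sqrt\gamma/8}$. Markov's inequality, summed over levels, proves the first assertion.

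In a node that is not rough, the best population split has $\hat Z\ge\sqrt g-3g^{1/4}$. If the chosen split is wide, it is therefore sound. If it is thin, it has $W^2\ge(1-o(1))g$.

Apply (B.4) to the $F$ thin splits of level $\gamma$ with $g>(1+\delta)\lambda$ in nodes that are not rough, together with their ancestors. This gives
$$(1-o(1))\max\{\gamma,(1+\delta)\lambda\}F\le(1+\delta/2)\lambda F+C\{K(\gamma)+F\}\log\gamma .$$
The second assertion follows. ∎

Let $S(a)$ be obtained by following the grown tree as long as $g>a$ and the split is sound. Its leaves with $g\le a$ are *stopped*, and have $g\ge ca$. The others are *failed*. For $a\ge(1+\delta)\lambda$, summing Lemma B.1 over levels shows that the failed leaves have total volume $o(1)$ and contribute $O(K(a)\log a)$ to $nB$.

**Proof of Theorem 3.1(b).** Put $a=n\alpha$, $K=K(a)$ and $S_\pm=S((1\pm\tau)a)$, with $\tau$ small relative to $\delta$. All splits of $S_+$ have gain above $a$, so $S_+\subseteq T(\alpha)$. Let $U$ be the number of splits of $T(\alpha)$ outside $S_-$. By optimality, their total gain is at least $aU$.

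If $a>2\ell^2$, then (B.1) and (B.3) give $U=0$, and (A.1) gives $V(T(\alpha))\le C\ell K=o(aK)$.

Otherwise write $U=U_1+U_2$, where $U_1$ counts the wide splits inside stopped leaves of $S_-$ that are not rough. Each of these has gain at most $(1-\tau/2)a$. For the other splits, (B.5) and Lemma B.1 give $\sum Z^2\le5U_2+CK\log a$. By (B.4),
$$V(T(\alpha)\cup S_-)\le(1+\tau)\lambda U_2+C(K+U)\log a .$$
Now (B.1) and the triangle inequality yield
$$aU\le(1-\tau/2)aU_1+(1+\tau)^2\lambda U_2+C(K+U)\log a .$$
Since $a\ge(1+\delta)\lambda$, we have in both cases
$$U=o(K),\qquad V(T(\alpha))=o(aK). \tag{B.6}$$
Each of $S_\pm$ has order $K$ stopped leaves, and each such leaf contributes order $a$ to $nB$. Together with (B.2) and (B.6), this proves (b). ∎

For the lower bounds, put $h=h(\lambda)$ and $K=K(\lambda)$. Fix $0<\delta_0\le0.01$ and let $S=S((1+\delta_0)\lambda)$. "Almost all leaves" means all but $o_p(K)$ of the stopped leaves of $S$.

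**Lemma B.2** Fix $0<\theta<\theta'<1$. Almost all leaves $G$ have the following property at both faces orthogonal to the first axis. For every box $F$ in the face whose sides are at least a quarter of those of the face, there is a box $D\subset G$ with base $F$ and width between $he^{-\ell^{\theta'}}$ and $h/\ell^2$ such that
$$\Sigma(D)^2\ge\theta\lambda N(D).$$
For $d=1$ the base is a point.

**Proof.** Discard the leaves touching the boundary of their first ancestor of diameter at most $\ell h$. There are $O(K/\ell)$ of them. Each remaining face was made by a sound split of a regular node $A$ of diameter at most $\ell h$. By symmetry, suppose that $G$ is to the right of that cut.

Round $F$ and the cross-section of $A$ inward to a grid of mesh $h/\ell^4$, obtaining $F^\circ\subseteq A^\circ$. Order the cases over $A^\circ$ by their first coordinate, and let $k$ be the position of the cut. Put $m=nh^d$ and $t_0=\lfloor m/\ell^5\rfloor$.

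On $A$ we have $|f-\mu_A|\le\ell^2/\sqrt m$. The outward sums are nonnegative, and (A.1) controls the effect of rounding. Hence, for $j\le t_0$, the sum of the $j$ errors to the right of $k$ is at least
$$-C\ell-\sqrt j/\ell-C\ell^2j/\sqrt m. \tag{B.7}$$
The same holds for minus the sum of the $j$ errors to its left.

Condition on the design and fix $(A^\circ,F^\circ,k)$. Each of these two events has probability at most $C\ell/\sqrt{t_0}$. Indeed, the increments of the last two terms of (B.7) have squared norm $O(1/\ell)$. Shifting the errors by those increments changes their density by a bounded factor, outside an event of probability $n^{-2}$. It remains to use the classical bound $C(1+y)/\sqrt{t_0}$ for a standard normal walk to stay above $-y$ for $t_0$ steps.

Choose $\theta_1\in(\theta,\theta')$ and put
$$n_i=\lceil me^{-\ell^{\theta'}}\ell^{2i}\rceil,\qquad0\le i\le\ell^{\theta'}/(4\log\ell).$$
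Number the cases over $F^\circ$ to the right of $k$. Say that block $i\ge1$ *succeeds* if the errors numbered $n_{i-1}+1,\dots,n_i$ sum to at least $\sqrt{\theta_1\lambda n_i}$. The blocks succeed independently, each with probability $\ell^{-\theta_1-o(1)}$. So all fail with probability at most $e^{-\ell^c}$.

Failure of all blocks is a decreasing event in the errors. The right-hand event in (B.7) is increasing, and the left-hand event is independent of both. By Harris's inequality, the three occur together with probability at most $C\ell^7m^{-1}e^{-\ell^c}$.

There are at most $Km\ell^C$ triples $(A^\circ,F^\circ,k)$, and each concerns $O(1)$ leaves. Thus almost all leaves have a successful block for every $F$. By (A.1), adding the first $n_{i-1}$ cases and undoing the rounding changes the sum by $o(\sqrt{n_i})$. This gives $D$. ∎

Within a stopped leaf $G$, define the *trunk* in rounds. Start with $G$, and in each round split all current trunk nodes. Keep both children of a wide split and the larger child of a thin split.

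**Lemma B.3** Fix an integer $J$ and $0.99<\theta<1$. In almost all leaves, the first $J$ rounds have the following properties.

1. Every trunk split has gain at least $\theta\lambda$.
2. At most one split is wide. It cuts at a fraction in $[1/3,2/3]$, and can occur only if $g(G)\ge(\theta-o(1))\lambda$.
3. Every thin split has $W^2\ge\theta\lambda$ and removes at most a fraction $e^{-\ell^\theta}$ of its node.

**Proof.** Discard the rough leaves. We use induction on $J$, for all $\theta$ at once. Choose $\theta<\theta_0<\theta'<\theta''<1$, and assume the assertion for $J-1$ and $\theta''$.

A current trunk node has sides at least a quarter of those of $G$. One of its faces orthogonal to the first axis is within $Che^{-\ell^{\theta''}}$ of a face of $G$. Apply Lemma B.2 there, with $(\theta_0,\theta')$ and the cross-section of the trunk node. By (A.1), intersecting the resulting box with the node has a negligible effect. This gives an admissible split of gain at least $(\theta_0-o(1))\lambda$, which proves property 1.

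If the chosen split is wide, then (B.5) gives $Z^2\ge(\theta_0-o(1))\lambda$. By (B.3), $4t(1-t)|A|/|G|\ge0.98-o(1)$ and $g(G)\ge(\theta_0-o(1))\lambda$. This proves property 2. If the chosen split is thin, then $W^2\ge(\theta_0-o(1))\lambda$.

Suppose that in $F$ leaves a thin split of round $J$ removes a fraction above $e^{-\ell^\theta}$. Such a split has $k_A\ge2q$ and $\lambda_A\le(\theta+o(1))\lambda$. Add to $S$ the path through one such split in each of these leaves. If the path in $G$ has $j_G<J$ earlier thin splits, then (B.4) gives
$$(\theta_0-o(1))\lambda\sum_G(j_G+1)\le(1+\tau)\lambda\sum_G(j_G+\theta+o(1))+CK\log\lambda .$$
For $\theta_0$ close enough to 1 and $\tau$ small enough, this forces $F=o(K)$. Property 3 follows. ∎

**Proof of Theorem 3.1(c).** Take $\theta>1-\delta$ in Lemma B.3. For $n\alpha\le(1-\delta)\lambda$, the tree $T(\alpha)$ contains $S$ and the first $J$ rounds in almost all leaves, since all those splits have gain above $n\alpha$. Hence $V(T(\alpha))\ge c(J-1)\lambda K$. Since $J$ is arbitrary and $\lambda K/n=r_n$, (B.2) proves (c). ∎

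**Proof of Theorem 3.1(d).** The upper bound follows from (b). For the lower bound, take any subtree $T$ and a leaf $G$ covered by Lemma B.3.

If $T$ contains $J$ successive trunk splits in $G$, its risk on $G$ is at least $(1-o(1))(J-1)\theta\lambda/n$. Otherwise $\hat f_T$ is constant on a trunk node, whose sides are of order $h$. Its risk there is at least $c\lambda/n$. Take $J=2$ and sum over the leaves. ∎

**Proof of Theorem 3.1(a).** Use Proposition A.2 with $\Lambda=0$, $w=1$ and $x=\sqrt\lambda$. Every subtree with $U\ge1$ splits has total gain at most $V<(1+\delta)\lambda U$. This proves the first assertion.

For the second, use the independent blocks in the proof of Lemma B.2, starting at a face of the unit cube, with $m=n$ and $\theta>1-\delta$. They provide an admissible root split of gain above $(1-\delta)\lambda$. ∎

We need one more inequality. Suppose that $T_0=T(\alpha')$ with $(1+\delta)\alpha_n\le\alpha'\le2\alpha_n$, and that $T=T(\alpha)\supseteq T_0$ with $\alpha\ge\alpha_n/2$. The added splits have average gain at least $\lambda/2$, so (B.1) gives
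$$|T|-|T_0|\le\frac C\lambda\{nB(T_0)-nB(T)+V(T)\}. \tag{B.8}$$

**Proof of Theorem 3.2.** For the test set method, put $\bar{\mathcal E}(\alpha)=\mathcal E(T(\alpha))$. For cross-validation, let $\bar{\mathcal E}(\alpha)$ be the average excess risk of the fold trees, weighted by fold sizes.

Each training sample gives at most $n$ pruned trees $T(\alpha)$. Their predictors are bounded by (A.1), and their excess risks are at least $cr_n\gg\ell/n$. Condition on each training sample in turn and apply Bernstein's inequality to its validation cases. Using also $\max_i\epsilon_i^2\le C\ell$, we obtain, uniformly in $\alpha$,
$$R(\alpha)-\frac1{N_1}\sum\epsilon_i^2\sim\bar{\mathcal E}(\alpha),\qquad\frac1{N_1}\sum\{L_i(\alpha)-\epsilon_i^2\}^2\le C\ell\,\bar{\mathcal E}(\alpha). \tag{B.9}$$

By the size estimate in Theorem 3.1(b), every interval $[\alpha,C\alpha]$ in the range of that result contains a candidate. So the minimum of $\bar{\mathcal E}$ over candidates is of order $r_n$.

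By (B.9), the paired tolerance is $o(\bar{\mathcal E}(\alpha)+\bar{\mathcal E}(\hat\alpha_0))$. The 1-SE tolerance is asymptotic to $\sqrt{{\rm Var}(\epsilon^2)/N_1}=\sqrt{2/N_1}$, which is $o(r_n)$ exactly when $d\ge2$.

For the rules in (a), it follows that $\bar{\mathcal E}(\hat\alpha)$ is asymptotic to the minimum over candidates. Theorem 3.1(b) and the monotonicity of $B(T(\alpha))$ give $\hat\alpha\le C\alpha_n$. For a lower bound on $\hat\alpha$ we use Theorem 3.1(c).

* With cross-validation, it gives $\hat\alpha\ge(1-\delta)v\alpha_n/(v-1)$ for every fixed $\delta>0$. Theorem 3.1(b) therefore applies to the refitted tree.
* With a test set, it gives $\hat\alpha\ge\alpha_n/2$. The size estimate follows from Theorem 3.1(b) and (B.8), with $T_0=T(2\alpha_n)$.

This proves (a).

For $d=1$, Theorem 3.1(b) and (B.9) show that the 1-SE rule takes $\hat\alpha\asymp n^{-3/4}$. This gives both orders in (b).

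With a test set, the selected tree passes the threshold and the next smaller tree does not. Ties between the average gains of distinct branches have probability zero, so these trees differ by one branch. It lies in a regular node with $g=O(n^{1/4})$. The two approximation errors thus differ by $O(n^{-3/4})$, and both risks are asymptotic to $\sqrt{2/N_1}$. Restoring $\sigma$ proves (b). ∎

**Proof of Theorem 3.3.** Measure side $j$ by $|\beta_j|h_j$. A sound split cuts a side that is longest up to a factor $1-O(g^{-1/6})$, at the fraction $1/2+O(g^{-1/12})$. Along any path of $S$, these errors sum to $O(\lambda^{-1/12})$.

Thus all sides are $(1+o(1))|\beta_j|2^{-i}$. The ratios of these ideal values form a discrete set, so each split halves a longest ideal side. A node of depth $k$ therefore has
$$|A|\sim2^{-k},\qquad g(A)\sim ng_k,\qquad\int_A(f-f_A)^2\sim2^{-k}b_k .$$

By the condition on $n$, we can choose $\delta_0$ so small that $S(a)=S$ for $(1+\delta_0)\lambda\le a\le(1+3\delta_0)\lambda$, with all stopped leaves at depth $k_n$. By (B.6), the tree $T_0=T((1+2\delta_0)\alpha_n)$ has
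$$|T_0|\sim2^{k_n},\qquad\mathcal E(T_0)\sim B(T_0)\sim b_{k_n}.$$

The stopped leaves have $g\le(1-c)\lambda$. For $\theta$ near 1, Lemma B.3 therefore allows no wide split. Take $J$ large and repeat the proof of Theorem 3.1(d). Fewer than $J$ thin splits leave the approximation error on $G$ unchanged to first order, while each adds at least $\theta\lambda$ to $V$. Hence almost all leaves satisfy, simultaneously for all $T$,
$$\int_G(\hat f_T-f)^2\ge(1-o(1))\int_G(f-f_G)^2+\frac{\lambda}{2n}1_{\{T\text{ splits }G\}}. \tag{B.10}$$
Summation gives $\min_T\mathcal E(T)\sim b_{k_n}$. Theorem 3.2(a) then gives $\mathcal E(\hat T)\sim b_{k_n}$.

It remains to find the size. If $\hat T\subseteq T_0$, each removed split of $S$ raises $B$ by at least $\lambda/(2n)$, so only $o_p(K)$ splits are removed.

If $\hat T\supseteq T_0$, then (B.10) shows that only $o_p(K)$ stopped leaves are split. Thus $B(\hat T)\sim b_{k_n}$ and $V(\hat T)=o_p(\lambda K)$. By (B.8), only $o_p(K)$ splits are added. In both cases $|\hat T|\sim2^{k_n}$. ∎
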